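\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\U}{\widehat{\Delta}}
\newcommand{\hv}{\hat{v}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\abs}[1]{\left|#1\right|}

\title[The exact order of consistency of a variance estimator]{The exact order of consistency of the unbiased variance estimator for resampling-based error estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

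\begin{abstract}
We determine the accuracy of the unbiased estimator of the variance of leave-$p$-out cross-validation with learning set size $g$ and sample size $n\ge 2g+2$.
Fuchs, Hornung, De Bin and Boulesteix proved that its error is almost surely $o(1/n)$ for fixed $g$, and left the optimal order open.
We show that the estimator is a $U$-statistic with a kernel of $3g+3$ arguments which is bounded by $3(g+1)/(2n)$.
Its error is therefore of order at most $(g/n)^{3/2}$, with Gaussian tails, for all learning algorithms, all distributions and all admissible $g$.
If $g$ grows with $n$ and has taken $\nu_n$ different values, the almost sure bound carries the additional factor $\sqrt{\log(\nu_n+\log n)}$.
We give the sharp constant under a non-degeneracy assumption, and an example which attains it.
Finally, the optimality of the estimator is not confined to the unbiased class: for every pair of algorithms, no estimator lowers its worst-case root mean squared error by more than $O(g^2/n^2)$.
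\end{abstract}
\maketitle

\section{Introduction}
When two learning algorithms are compared on one data set, the difference of their error rates is usually estimated by resampling. A standard error is needed to interpret this difference. The standard error is computed from the same data, so one has to ask how reliable it is, and how its reliability depends on the share of the data spent on learning.

For $K$-fold cross-validation, a universally unbiased variance estimator does not exist \citep{BG}. The situation is better for the average $\U$ over all splits of $n$ observations into a learning set of size $g$ and a test set. \citet[Theorem~3.9]{FHDB} show that for $n\ge 2g+2$ the variance $v=\V(\U)$ has an estimator $\hv$ which is best among the unbiased ones. They also show that, for fixed $g$, $n^{d/2}(\hv-v)\to0$ almost surely for $d\le 2$, and they leave the optimal order open. Two further questions are not addressed by their theorem. One is what happens when $g$ grows with $n$, as it does in applications. The other is whether a biased estimator could be substantially better.

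The same estimator was studied for general $U$-statistics by \citet{WL}. \citet{XZS} trace its earlier history, and prove $\hv/v\to1$ in probability for $g=o(\sqrt n)$ under several conditions on mixed moments of the kernel. Consistency of jackknife-type estimators for kernels of growing degree is treated by \citet{PMS} and \citet{Ju}. In finite samples, Hoeffding's inequality has been applied to variance estimators by \citet{PAR} and by \citet{FHDB}; for $\hv$, this gives an error of order $(g/n)^{1/2}$. The finite-sample result closest to ours is that of \citet{MP}. They estimate $\sqrt v$ by a different statistic with an error of order $g^2/n$, which amounts to $g(g/n)^{3/2}+g^2(g/n)^2$ for $v$ in the worst case. We are not aware of an almost sure rate for growing $g$, nor of a lower bound which matches the risk of $\hv$ uniformly in $g$.

This paper answers the three questions. Theorem~\ref{Finite} bounds the error of $\hv$ by a multiple of $(g/n)^{3/2}$ in the whole range $n\ge2g+2$, without stability or non-degeneracy assumptions. Theorem~\ref{Main}, the main result, gives the almost sure order along any non-decreasing sequence of learning set sizes. For $g=\lfloor n^\beta\rfloor$ with $0\le\beta<1$, it replaces the range $d\le2$ by
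\[
d<3(1-\beta),
\]
and this range cannot be enlarged. Both the logarithmic factor and the leading constant in the theorem are sharp. Theorem~\ref{Minimax} shows that $\hv$ is minimax among all estimators, for each pair of algorithms separately, up to a term of order $(g/n)^2$. For fixed $g$, the exponent three could also be read off from the classical law of the iterated logarithm for $U$-statistics \citep[Chapter~5]{Se}. The contribution lies in the uniformity in $g$.

All of this rests on one observation. The estimator $\hv$ is defined by a kernel of $2g+2$ arguments. If it is written with $3g+3$ arguments instead, cancellations make the kernel as small as $g/n$.

Section~\ref{Defs} fixes the notation and lists the tools. Section~\ref{Kernel} computes the new kernel and derives a linear approximation of $\hv$. Section~\ref{Order} is devoted to the order of consistency, and Section~\ref{Opt} to the comparison with biased estimators. The example in Section~\ref{Example} shows that the bounds are attained.

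\section{Definitions, notations and preliminaries}\label{Defs}
\subsection{The error estimator and its variance estimator}
Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent with distribution $P$. Let $M$ and $M'$ be deterministic measurable learning algorithms which ignore the order of the learning observations, and let the loss take values in $[0,1]$. For $g\ge1$, we put
\[
m:=g+1,\qquad \rho:=m/n,
\]
and we always suppose $n\ge2m$. Let $\Phi(z_1,\dots,z_g;z_m)$ be the loss of $M$ minus the loss of $M'$ when both are learnt on $z_1,\dots,z_g$ and tested on $z_m$. Let $\Phi_0$ be the average of $\Phi$ over the $m$ choices of the test observation. Thus $\Phi_0$ is symmetric and $\abs{\Phi_0}\le1$; nothing else about it is used in the proofs of the theorems. For an index set $S$ of size $m$, we write $\Phi_0(S)$ for its value at $(Z_i)_{i\in S}$. The leave-$p$-out estimator of $\Delta:=\E\Phi_0$, with $p=n-g$, is
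\[
\U:=\binom nm^{-1}\sum_{S\subset\{1,\dots,n\},\ \abs S=m}\Phi_0(S).
\]

Let $\kappa_c:=\E(\Phi_0(S)\Phi_0(T))$ for $\abs{S\cap T}=c$, so that $\kappa_0=\Delta^2$. With the hypergeometric weights $\alpha_c:=\binom mc\binom{n-m}{m-c}/\binom nm$, we have $v:=\V(\U)=\sum_{c=0}^m\alpha_c\kappa_c-\kappa_0$. We also put $w:=m(\kappa_1-\kappa_0)$.

\begin{definition}
For $2m\le N\le n$, let $\hk_{c,N}$ be the average of $\Phi_0(S)\Phi_0(T)$ over all pairs of $m$-subsets of $\{1,\dots,N\}$ with $\abs{S\cap T}=c$. Put
\[
K_N:=\sum_{c=0}^m\alpha_c\hk_{c,N}-\hk_{0,N},\qquad
\hw_N:=m(\hk_{1,N}-\hk_{0,N}),
\]
where the weights $\alpha_c$ still belong to the sample size $n$. The estimator of \citet{FHDB} is $\hv:=K_n$. We write $\tau:=\V(\hv)^{1/2}$ for its root mean squared error.
\end{definition}

Every pair $(S,T)$ with $\abs{S\cap T}=c$ lies in the same number of $N$-subsets of $\{1,\dots,n\}$. Hence, for every $N$ between $2m$ and $n$, the statistics $\hv$ and $\hw_n$ are the $U$-statistics with kernels $K_N$ and $\hw_N$. Their expectations are $v$ and $w$.

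The following quantity lets the bounds profit from stable algorithms.

\begin{definition}\label{Scale}
We denote by $B$ any positive number, depending on $g$, $P$ and the algorithms, such that $\E\bigl(\exp\{(\Phi_0-\Delta)^2/B^2\}\mid Z_1\bigr)\le e$ almost surely.
\end{definition}

The choice $B=2$ is always allowed. If replacing one learning observation changes the losses by $O(1/g)$ uniformly, the bounded differences inequality allows $B=O(g^{-1/2})$. The proofs of the finite-sample statements involving $B$ do not use the value of the bound on $\abs{\Phi_0}$, so there we may divide $\Phi_0$ by $B$ and assume $B=1$.

We write $(x)_j:=x(x-1)\cdots(x-j+1)$ and $\omega_a(x):=\max\{x^a,x\}$. Unless stated otherwise, $C$ is an absolute constant and $C_a$ depends only on $a$. Both may change from line to line.

\subsection{Facts on $U$-statistics and on sums}
Let $U_n$ be the $U$-statistic of a bounded symmetric kernel $\Psi$ of $N\le n$ arguments. Put $\Psi^{(1)}(z):=\E\Psi(z,Z_2,\dots,Z_N)-\E\Psi$ and $H_n:=(N/n)\sum_{i\le n}\Psi^{(1)}(Z_i)$. Hoeffding's decomposition \citep[Section~1.6]{Lee} gives
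\begin{equation}\label{F1}
\V(U_n)\le\frac Nn\V(\Psi),\qquad
\V(U_n)-\V(H_n)=\V(U_n-H_n)\le\frac{N^2}{n^2}\V(\Psi).
\end{equation}
Put $q:=\lfloor n/N\rfloor\ge n/(2N)$. The statistic $U_n$ is an average of means of $q$ independent copies of $\Psi$ \citep[Section~5]{Ho}, and $(U_n)$ is a reverse martingale \citep[Section~3.4]{Lee}. By the inequalities of Jensen and Doob,
\begin{equation}\label{F2}
\pr\Bigl(\sup_{n'\ge n}U_{n'}>y\Bigr)\le\bigl(e^{-\lambda y}\,\E e^{\lambda\Psi}\bigr)^q\qquad(\lambda>0).
\end{equation}
If $\abs\Psi\le b$, Hoeffding's inequality reads
\begin{equation}\label{F3}
\pr(\abs{U_n-\E\Psi}\ge\epsilon)\le2\exp\{-q\epsilon^2/(2b^2)\}.
\end{equation}

Next, let $\Sigma_n$ be the partial sums of independent, identically distributed, centred variables which are bounded by $b$ and have variance $\sigma^2$. Bernstein's inequality \citep[Section~2.8]{BLM}, combined with Doob's, states
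\begin{equation}\label{F4}
\pr\Bigl(\max_{i\le n}\abs{\Sigma_i}>\sigma\sqrt{2nt}+bt/3\Bigr)\le2e^{-t}.
\end{equation}
By~\eqref{F2}, it also holds with $\sup_{n'\ge n}n\abs{\Sigma_{n'}}/n'$ in place of the maximum. Kolmogorov's converse \citep[Theorem~5.2.2]{St} states that for each $\epsilon>0$ there are $x_0,\eta_0>0$ such that
\begin{equation}\label{F5}
\pr(\Sigma_n>x\sigma\sqrt n)\ge e^{-(1+\epsilon)x^2/2}\qquad\text{whenever }x_0\le x\le\eta_0\sigma\sqrt n/b.
\end{equation}

\section{A small kernel for $\hv$}\label{Kernel}
\subsection{The kernels are alternating sums of squares}
Let $s_N^2$ be the variance of the numbers $\Phi_0(S)$ when the data are fixed and $S$ is a uniformly chosen $m$-subset of $\{1,\dots,N\}$. Clearly $s_N^2\le1$. We split $s_N^2$ along the eigenspaces of the Johnson scheme \citep{De}. In statistics, this splitting is known as the Hoeffding decomposition for sampling without replacement \citep{BlG}.

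\begin{proposition}\label{Spectral}
Let $2m\le N\le n$ and $r_j:=(m)_j/(N-m)_j$. There are non-negative functions $W_1,\dots,W_m$ of $Z_1,\dots,Z_N$ with sum $s_N^2$ such that
\begin{align}
K_N&=\sum_{j=1}^m(-1)^{j+1}r_j\Bigl(1-\prod_{i=0}^{j-1}\frac{n-N+i}{n-i}\Bigr)W_j,\label{KN}\\
\hw_N&=\sum_{j=1}^m(-1)^{j+1}r_j\,\frac{j(N-j+1)}m\,W_j.\label{wN}
\end{align}
\end{proposition}

\begin{proof}
Consider the real functions on the $m$-subsets of $\{1,\dots,N\}$, with the inner product of the uniform distribution. Let $(A_cf)(S)$ be the average of $f(T)$ over all $T$ with $\abs{S\cap T}=c$. It is classical \citep{De,Fi} that the function space is an orthogonal sum $V_0\oplus\dots\oplus V_m$, where $V_0$ consists of the constants and $V_j$ is spanned by the functions
\[
\chi(S)=\prod_{i=1}^j(1_{a_i\in S}-1_{b_i\in S}),\qquad a_1,b_1,\dots,a_j,b_j\text{ distinct},
\]
and that $A_c$ acts on $V_j$ as a scalar $\mu_j(c)$. Let $W_j$ be the squared norm of the component in $V_j$ of $f(S):=\Phi_0(S)$. Then $\sum_{j\ge1}W_j=s_N^2$ and
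\[
\hk_{c,N}=\langle f,A_cf\rangle=\sum_{j=0}^m\mu_j(c)W_j.
\]
Since $\mu_0(c)=1$, the term $j=0$ cancels in $K_N$ and in $\hw_N$.

To compute $\mu_j(c)$, take a set $S$ which contains all $a_i$ and no $b_i$, so that $\mu_j(c)=(A_c\chi)(S)$. In this average, $T\cap S$ and $T\setminus S$ are independent uniform subsets of $S$ and of its complement, of sizes $c$ and $m-c$. Multiplying out $\chi(T)$ gives
\begin{equation}\label{mu}
\mu_j(c)=\sum_{k=0}^j(-1)^k\binom jk\frac{(c)_{j-k}}{(m)_{j-k}}\,\frac{(m-c)_k}{(N-m)_k}.
\end{equation}
For $c=0$ only the term $k=j$ remains, and for $c=1$ only $k=j$ and $k=j-1$. So $\mu_j(0)=(-1)^jr_j$ and
\[
\mu_j(1)=(-1)^jr_j\Bigl(\frac{m-j}m-\frac{j(N-m-j+1)}{m^2}\Bigr)=(-1)^jr_j\Bigl(1-\frac{j(N-j+1)}{m^2}\Bigr).
\]
This proves~\eqref{wN}. For~\eqref{KN}, note that
\[
\sum_{c=0}^m\alpha_c\frac{(c)_{j-k}}{(m)_{j-k}}\,\frac{(m-c)_k}{(n-m)_k}=\frac{(m)_j}{(n)_j}.
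\]
Indeed, both sides are the probability that a uniform $m$-subset of $\{1,\dots,n\}$ contains $j-k$ given points inside a fixed $m$-set and $k$ given points outside it. We insert this into~\eqref{mu} and use the Chu--Vandermonde identity $\sum_k(-1)^k\binom jk(x)_k/(y)_k=(y-x)_j/(y)_j$ with $x=n-m$ and $y=N-m$. The result is
\[
\sum_{c=0}^m\alpha_c\mu_j(c)=\frac{(m)_j}{(n)_j}\,\frac{(N-n)_j}{(N-m)_j}=(-1)^jr_j\prod_{i=0}^{j-1}\frac{n-N+i}{n-i}.
\]
Subtracting $\mu_j(0)$ gives~\eqref{KN}.
\end{proof}

\begin{corollary}\label{Small}
For all data, $\abs\hv\le\rho(1-\rho)^{-1}s_n^2\le2\rho s_n^2$. If $n\ge3m$, then also
\[
\abs{K_{3m}}\le\tfrac32\rho\,s_{3m}^2,\qquad
\abs{\hw_{3m}}\le\tfrac32s_{3m}^2,\qquad
\abs{\hv-\rho\hw_n}\le\tfrac94\rho^2s_n^2.
\]
\end{corollary}

\begin{proof}
We have $r_j\le(m/(N-m))^j$. For $N=n$ the product in~\eqref{KN} vanishes, which gives the first claim. In general, each factor of the product lies in $[1-N/n,1]$, so the bracket lies in $[0,jN/n]$. For $N=3m$, the coefficients in~\eqref{KN} and~\eqref{wN} are thus at most $3\rho j2^{-j}$ and $3j2^{-j}$ in absolute value, and $j2^{-j}\le1/2$. Finally, the coefficient of $W_j$ in $\hv-\rho\hw_n$ is $(-1)^jr_j(j-1)(n-j)/n$ with $N=n$. Since $r:=\rho/(1-\rho)\le3\rho/2\le1/2$, its absolute value is at most $(j-1)r^j\le r^2$.
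\end{proof}

\begin{remark}
The additional arguments are what makes the proof work. For $N=2m$, all $r_j$ equal one, and the coefficient of $W_m$ in~\eqref{KN} has absolute value at least $1-e^{-m^2/n}$.
\end{remark}

\subsection{The estimator is close to a sample mean}
Let $G_n$ be the $U$-statistic with kernel $(\Phi_0-\Delta)^2/B^2$, so that $s_n^2\le B^2G_n$. Jensen's inequality gives $\E(e^{G_n}\mid Z_1)\le e$. Using $y^2\le4e^{y-2}$ for $y\ge0$, and~\eqref{F2} with $\lambda=1$, we get
\begin{equation}\label{G}
\E(G_n\mid Z_1)\le1,\qquad \E G_n^2\le\tfrac32,\qquad
\pr\Bigl(\sup_{n'\ge n}G_{n'}>1+2\rho t\Bigr)\le e^{-t}.
\end{equation}
For the rest of this section let $n\ge3m$, and define
\[
\psi:=3m\,\hw_{3m}^{(1)},\qquad \sigma^2:=\E\psi(Z_1)^2,\qquad
R_n:=\hw_n-w-\frac1n\sum_{i=1}^n\psi(Z_i).
\]
The function $\psi=\psi_g$ does not depend on $n$, and $R_n$ is the centred $U$-statistic with kernel $R_N$ for any $3m\le N\le n$. By Corollary~\ref{Small} and~\eqref{G}, we have $\E(\abs{\hw_{3m}}\mid Z_1)\le3B^2/2$ and $\E\hw_{3m}^2\le4B^4$. Together with~\eqref{F1}, this yields
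\begin{equation}\label{psi}
\abs{\psi(Z_1)}\le9B^2m\ \text{ almost surely},\qquad \sigma^2\le12B^4m,\qquad \E R_n^2\le36B^4\rho^2.
\end{equation}
Let $R_n'$ be $\hv-\rho\hw_n$ minus its expectation. Then
\begin{equation}\label{Lin}
\hv-v=\frac\rho n\sum_{i=1}^n\psi(Z_i)+\rho R_n+R_n',\qquad
\abs{R_n'}\le\tfrac94B^2\rho^2(G_n+1).
\end{equation}
The $L^2$-norms of $\rho R_n$ and $R_n'$ are at most $6B^2\rho^2$ and $3B^2\rho^2$. Consequently,
\begin{equation}\label{tau}
\abs{\tau-\rho\sigma/\sqrt n}\le9B^2\rho^2.
\end{equation}

We also need a tail bound for $R_n$ whose constant is free of $m$. Deviation inequalities for $U$-statistics of growing degree are studied by \citet{Mi} and \citet{MY}. The following version suffices here, and it is obtained by using~\eqref{F2} repeatedly.

\begin{proposition}\label{Rem}
For every $0\le a<1$ there is $C_a$ such that, for all $n\ge3m$ and $t\ge1$,
\begin{equation}\label{Ha}
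\pr\Bigl(\sup_{n'\ge n}\abs{R_{n'}}>C_aB^2\omega_a(\rho t)\Bigr)\le3e^{-t}.
\end{equation}
\end{proposition}

\begin{proof}
Let $B=1$ and $x:=\rho t$. Call $a\in[0,1)$ admissible if the assertion holds for it. Any smaller non-negative exponent is then admissible too.

Averaging the bound for $\hw_{3m}$ gives $\abs{\hw_{n'}-w}\le\frac32(G_{n'}+1)$. By~\eqref{G}, \eqref{psi} and the reverse form of~\eqref{F4}, the supremum in~\eqref{Ha} is at most $3+3x+\sqrt{24x}+3x\le14\,\omega_0(x)$ outside an event of probability $3e^{-t}$. So $0$ is admissible.

Let $a$ be admissible and let $b<a$, possibly negative. We show that
\[
b':=\frac{2-b}{3-2b}
\]
is admissible. In this step, constants may depend on $a$ and $b$. Put $k:=\lceil x^{-1/(3-2b)}\rceil$ and $N:=3mk$. For $x\le1$ we have $N/n\le3xk\le6x^{(2-2b)/(3-2b)}$. Hence there is $x_b\in(0,1)$ such that $N\le n$ whenever $x\le x_b$. For $x>x_b$ the claim follows from the admissibility of $0$, so let $x\le x_b$.

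Put $Y:=k^a\abs{R_N}/C_a$. Since $\omega_a(u/(3k))\le k^{-a}u$ for $u\ge1$, inequality~\eqref{Ha} at sample size $N$ gives $\pr(Y>u)\le3e^{-u}$. Put $\lambda_0:=k^b/(2C_a)$, so that $\lambda_0\abs{R_N}=k^{b-a}Y/2$. We split according to whether $Y\le k^{a-b}$, and use $\E R_N^2\le4/k^2$ from~\eqref{psi}:
\[
\E\bigl(R_N^2e^{\lambda_0\abs{R_N}}\bigr)\le\frac{4\sqrt e}{k^2}+C_a^2\,e^{-k^{a-b}/4}\,\E\bigl(Y^2e^{3Y/4}\bigr)\le\frac C{k^2}.
\]
As $R_N$ is centred, $\E e^{\pm\lambda R_N}\le\exp(C\lambda^2/k^2)$ for $0<\lambda\le\lambda_0$. Now apply~\eqref{F2} to the kernels $\pm R_N$, with $q=\lfloor n/N\rfloor$ and $\lambda=\min\{\lambda_0,k\sqrt{t/q}\}$. We have $t/q\le6kx$. Thus, outside an event of probability $2e^{-t}$,
\[
\sup_{n'\ge n}\abs{R_{n'}}\le\frac t{q\lambda}+\frac{C\lambda}{k^2}\le C\bigl(\sqrt{x/k}+k^{1-b}x\bigr)\le Cx^{b'}.
\]
So $b'$ is admissible. Finally, $b'-b=2(1-b)^2/(3-2b)$. If the supremum of the admissible exponents were less than one, a choice of $b$ just below it would give an admissible $b'$ above it.
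\end{proof}

\section{The order of consistency}\label{Order}
\subsection{Finite samples}
\begin{theorem}\label{Finite}
For all algorithms, all $P$, all $n\ge2g+2$ and all $\epsilon>0$,
\begin{equation}\label{Explicit}
\tau^2\le8\rho^3\min\{1,\E(\Phi_0-\Delta)^4\},\qquad
\pr(\abs{\hv-v}\ge\epsilon)\le2\exp\Bigl(-\frac{\epsilon^2}{27\rho^3}\Bigr).
\end{equation}
Furthermore, let $0<a<1$, $1\le\vartheta\le2$, $t\ge1$ and $n_0\ge2g+2$. With probability at least $1-6e^{-t}$, simultaneously for all $n_0\le n\le\vartheta n_0$,
\begin{equation}\label{Sharp}
\abs{\hv-v}\le\tau\sqrt{2\vartheta t}+C_aB^2\rho\,\omega_a(\rho t).
\end{equation}
\end{theorem}

The exponent in~\eqref{Explicit} is of order $\epsilon^2(n/g)^3$, whereas the kernel of $2g+2$ arguments gives $\epsilon^2n/g$. For $\vartheta=1$, the leading term of~\eqref{Sharp} is that of a Gaussian variable with the true variance of $\hv$.

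\begin{proof}[Proof (of Theorem~\ref{Finite})]
Both $s_N^2\le1$ and $\E s_N^4\le\E(\Phi_0-\Delta)^4$ hold for every $N$, the latter by Jensen's inequality. If $n\ge3m$, we apply~\eqref{F1} and~\eqref{F3} to the kernel $K_{3m}$. By Corollary~\ref{Small}, $\tau^2\le\frac{27}4\rho^3\E s_{3m}^4$, and the tail bound follows from $b=3\rho/2$ and $q\ge1/(6\rho)$. If $n<3m$, then $1/3<\rho\le1/2$ and $\rho(1-\rho)^2\ge1/8$, so $\tau^2\le\rho^2(1-\rho)^{-2}\E s_n^4\le8\rho^3\E s_n^4$. In this case we use~\eqref{F3} with $N=n$, $b=2\rho$ and $8\rho^2\le24\rho^3$. This proves~\eqref{Explicit}.

For~\eqref{Sharp}, let $B=1$ and $\rho_0:=m/n_0$, so that $\rho\le\rho_0\le2\rho$. By~\eqref{G}, we have $G_n\le1+4\rho t$ for all $n$ in question, outside an event of probability $e^{-t}$. If $\rho_0t\ge1/3$, Corollary~\ref{Small} then gives $\abs{\hv-v}\le2\rho(G_n+1)\le32\rho^2t$. Otherwise $n_0\ge3m$. We bound the three terms of~\eqref{Lin} by~\eqref{F4}, by Proposition~\ref{Rem} and by the bound on $G_n$. Outside an event of probability $6e^{-t}$, this gives
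\[
\abs{\hv-v}\le\frac{\rho\sigma}{\sqrt n}\sqrt{2\vartheta t}+3\rho^2t+C_a\rho\,\omega_a(2\rho t)+C\rho^2.
\]
The claim follows from~\eqref{tau} and $\rho t\le\omega_a(\rho t)$.
\end{proof}

\begin{remark}
Summing~\eqref{Explicit} over $g$ shows that, with probability at least $1-\alpha$, the intervals $\hv\pm\{27\rho^3\log(2m^2/\alpha)\}^{1/2}$ cover $v$ for all $1\le g\le n/2-1$ at once. The learning set size may therefore be chosen after seeing the data.
\end{remark}

\subsection{The almost sure law}
We now fix the algorithms and $P$. Let $g=g_n$ be a non-decreasing sequence with $2g_n+2\le n$ for all large $n$. The quantities $\hv_n,v_n,\tau_n,\rho_n,B_n$ refer to the pair $(n,g_n)$. Put
\[
\nu_n:=\abs{\{g_i:i\le n\}},\qquad \ell_n:=\log(\nu_n+\log n).
\]
The order of consistency requires no assumption. For the constant, the linear term of~\eqref{Lin} has to dominate.

\begin{assumption}\label{ND}
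We have $\rho_n\ell_n\to0$, and there is $0<\gamma<1/2$ such that $\tau_n\ge B_n^2\rho_n^{3/2}(\rho_n\ell_n)^\gamma$ for all large $n$.
\end{assumption}

For fixed $g$, inequality~\eqref{tau} shows that this is equivalent to $\sigma>0$.

\begin{theorem}\label{Main}
The following statements hold almost surely.
\begin{enumerate}
\item For all algorithms, all $P$ and every such sequence $(g_n)$,
\[
\limsup_{n\to\infty}\frac{\abs{\hv_n-v_n}}{\rho_n^{3/2}\sqrt{\ell_n}}\le C.
\]
\item Under Assumption~\ref{ND},
\begin{equation}\label{LIL}
\limsup_{n\to\infty}\frac{\abs{\hv_n-v_n}}{\tau_n\sqrt{2\ell_n}}\le1\le\limsup_{n\to\infty}\frac{\abs{\hv_n-v_n}}{\tau_n\sqrt{2\log\log n}}.
\end{equation}
\item If Assumption~\ref{ND} holds and the variables $\psi_g(Z_1)$, $g\ge1$, are independent, the first inequality in~\eqref{LIL} is an equality.
\end{enumerate}
\end{theorem}

If $\nu_n=O(\log n)$, for instance if $g$ is fixed or runs through powers of two, \eqref{LIL} is an exact law of the iterated logarithm. If $g_n=\lfloor n^\beta\rfloor$ with $0<\beta<1$, then $\ell_n\sim\beta\log n$. A single logarithm in place of the iterated one is familiar from arrays with independent rows \citep{HW}. Section~\ref{Example} gives one pair of algorithms and one distribution for which the third statement applies and $\tau_n$ is of order $\rho_n^{3/2}$, along every sequence with $\rho_n\ell_n\to0$.

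\begin{proof}[Proof (of Theorem~\ref{Main})]
Let $\vartheta>1$. Starting from a large $n_1$, let $n_{j+1}$ be the first $n>n_j$ with $g_n\ne g_{n_j}$ or $n\ge\vartheta n_j$. On the stretch $n_j\le n<n_{j+1}$, the learning set size is constant and $n<\vartheta n_j$. Each step from $n_j$ to $n_{j+1}$ increases $\nu_n+\log n$ by at least $\min\{1,\log\vartheta\}$ and by at most $1+\log(2\vartheta)$. Therefore
\begin{equation}\label{count}
\ell_n=\log j+O(1)\qquad\text{for }n_j\le n<n_{j+1}.
\end{equation}

\emph{Upper bounds.} Let $\vartheta\le2$, and apply~\eqref{Sharp} to the $j$-th stretch with $t=\vartheta\log j$. The exceptional probabilities are summable, and $t\le\vartheta^2\ell_n$ for large $j$. So, almost surely, for all large $n$,
\begin{equation}\label{ev}
\abs{\hv_n-v_n}\le\vartheta^{3/2}\tau_n\sqrt{2\ell_n}+C_aB_n^2\rho_n\,\omega_a(\rho_n\ell_n).
\end{equation}
For those $n$ with $\rho_n\ell_n\le1$, the first statement follows from $a=1/2$, $B_n=2$ and~\eqref{Explicit}. For the others, it follows from $\abs{\hv_n-v_n}\le4\rho_n$.

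From now on let Assumption~\ref{ND} hold, and fix $a\in(\frac12+\gamma,1)$. Since $\ell_n\to\infty$, we have $\rho_n\to0$. For $1\le t=O(\ell_n)$ and large $n$,
\begin{equation}\label{neg}
B_n^2\rho_n^2t\le B_n^2\rho_n\,\omega_a(\rho_nt)=B_n^2\rho_n^{3/2}\sqrt t\,(\rho_nt)^{a-1/2}=o(\tau_n\sqrt t).
\end{equation}
The last term of~\eqref{ev} is thus negligible, and $\vartheta\downarrow1$ gives the first inequality in~\eqref{LIL}.

\emph{Lower bounds.} Let $\vartheta\ge2$ be an integer. Consider any integers $n_1<n_2<\dots$ and $0\le n_j'\le n_j/\vartheta$ such that $\log j=O(\ell_{n_j})$ and the sums
\[
D_j:=\sum_{n_j'<i\le n_j}\psi_{g_{n_j}}(Z_i)
\]
are independent. We evaluate all quantities at $n=n_j$ and $g=g_{n_j}$, and put $t:=2\log j$. By~\eqref{tau} and~\eqref{neg},
\[
\frac{\rho\sigma}{\sqrt n}\sim\tau,\qquad
\frac{B^2m\sqrt t}{\sigma\sqrt n}=\frac{B^2\rho^2\sqrt t}{\rho\sigma/\sqrt n}\to0.
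\]
In view of~\eqref{psi}, inequality~\eqref{F5} applies to $D_j$ with $x=(1-\epsilon)\sqrt t$, for fixed $0<\epsilon<1$ and large $j$. The event
\[
D_j>(1-\epsilon)\sqrt{1-1/\vartheta}\;\sigma\sqrt{nt}
\]
thus has probability at least $j^{-(1+\epsilon)(1-\epsilon)^2}\ge1/j$. By independence, it occurs infinitely often.

The other terms of~\eqref{Lin} are handled by the first Borel--Cantelli lemma, since $e^{-t}=j^{-2}$. By~\eqref{F4}, the sum of $\psi(Z_i)$ over $i\le n_j'$ is eventually at most $(\sqrt{2/\vartheta}+o(1))\sigma\sqrt{nt}$ in absolute value. By Proposition~\ref{Rem}, \eqref{G} and~\eqref{neg}, we have $\rho R_n+R_n'=o(\tau\sqrt t)$. Letting $\epsilon\downarrow0$, we obtain almost surely
\begin{equation}\label{low}
\limsup_{j\to\infty}\frac{\hv_{n_j}-v_{n_j}}{\tau_{n_j}\sqrt{2\log j}}\ge\sqrt{1-1/\vartheta}-\sqrt{2/\vartheta}.
\end{equation}
The right-hand side tends to one as $\vartheta\to\infty$.

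For the second inequality in~\eqref{LIL}, take $n_j=\vartheta^j$ and $n_j'=\vartheta^{j-1}$. The $D_j$ then involve disjoint sets of observations, and $\log j\sim\log\log n_j$. For the third statement, take the $n_j$ constructed at the beginning of the proof. Put $n_j':=n_{j-1}$ if $j>1$ and $g_{n_j}=g_{n_{j-1}}$, in which case $n_j\ge\vartheta n_{j-1}$, and $n_j':=0$ otherwise. As $(g_n)$ is monotone, the $D_j$ involve disjoint sets of the independent variables $\psi_g(Z_i)$. Now~\eqref{low} and~\eqref{count} complete the proof.
\end{proof}

\begin{remark}
For fixed $g$, we obtain $n^{d/2}(\hv-v)\to0$ for all $d<3$, and failure at $d=3$ as soon as $\sigma>0$. The latter is the typical case. Suppose $w(P)>0$, as in the non-degeneracy assumption of \citet{FHDB}, and let $P_s:=(1-s)P+s\delta_z$ for any point $z$. The polynomial $s\mapsto w(P_s)$ is positive at $0$ and vanishes at $1$. Its derivative is $\int\psi\,d(\delta_z-P)$, with $\psi$ computed under $P_s$. Hence $\sigma>0$ under $P_s$ for all but finitely many $s\in(0,1)$.
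\end{remark}

\section{Optimality among all estimators}\label{Opt}
We write $v(P)$ and $\tau(P)$ to display the distribution. For $h>0$, let $\mathcal Q(P,h)$ be the set of distributions $Q$ which have a density with $\frac12\le dQ/dP\le\frac32$ and $\int(dQ/dP-1)^2dP\le h^2/n$. An estimator $\tilde v$ is any measurable function of $Z_1,\dots,Z_n$. It may be tailored to the algorithms, and in~\eqref{Local} even to $P$.

\begin{theorem}\label{Minimax}
For all algorithms, all $P$, all $n\ge2g+2$ and all $h>0$,
\begin{equation}\label{Local}
\inf_{\tilde v}\sup_{Q\in\mathcal Q(P,h)}\E_Q(\tilde v-v(Q))^2\ge\Bigl(1-\frac{\pi^2}{h^2}\Bigr)\tau(P)^2-Ch^2B^4\rho^4,
\end{equation}
where $B$ refers to $P$. If a family $\mathcal P$ contains all finitely supported distributions, then $\mathcal R:=\inf_{\tilde v}\sup_{P\in\mathcal P}\{\E_P(\tilde v-v(P))^2\}^{1/2}$ satisfies
\begin{equation}\label{Global}
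\mathcal R\le\sup_{P\in\mathcal P}\tau(P)\le\mathcal R+C\rho^2.
\end{equation}
\end{theorem}

Asymptotic local minimax bounds for kernels of fixed degree are known; see for instance \citet[Section~6]{KWBN}. Here both the degree and the estimated parameter vary, and Corollary~\ref{Small} is what keeps the error term small. We use the van Trees inequality in the form of \citet{GL}. For a smooth family $(P_\delta)$ with Fisher information $I(\delta)$, and a smooth prior density $\varphi$ on a compact interval which vanishes at the endpoints, it states
\begin{equation}\label{vT}
\int\E_{P_\delta}(\tilde v-v(P_\delta))^2\varphi(\delta)\,d\delta\ge
\frac{\bigl(\int\frac d{d\delta}v(P_\delta)\,\varphi(\delta)\,d\delta\bigr)^2}{n\int I\varphi+\int(\varphi')^2/\varphi}.
\end{equation}

\begin{proof}[Proof (of Theorem~\ref{Minimax})]
Let $B=1$. By~\eqref{Explicit} and~\eqref{G}, we have $\tau^2\le12\rho^3$. For large $C$, the right-hand side of~\eqref{Local} is therefore not positive if $h\le\pi$ or $n<3m$. So let $h>\pi$ and $n\ge N:=3m$. Put
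\[
K:=K_N,\qquad \zeta:=\{\E K^{(1)}(Z_1)^2\}^{1/2},\qquad \tau_*:=N\zeta/\sqrt n.
\]
Corollary~\ref{Small} and~\eqref{G} give $\E K^2\le4\rho^2$ and $|K^{(1)}|\le3\rho$ almost surely. By~\eqref{F1},
\begin{equation}\label{tstar}
\tau^2-36\rho^4\le\tau_*^2\le\tau^2\le12\rho^3.
\end{equation}
If $\tau_*<18h\rho^2$, then~\eqref{Local} is again trivial. So assume $\eta:=9h\rho^2/\tau_*\le1/2$.

Let $u:=K^{(1)}/\zeta$ and $dP_\delta:=(1+\delta u)\,dP$ for $\abs\delta\le h/\sqrt n$. Then $\abs{\delta u}\le\eta$, so $P_\delta\in\mathcal Q(P,h)$. We take the prior $\varphi(\delta):=(\sqrt n/h)\cos^2(\pi\delta\sqrt n/(2h))$, for which $\int(\varphi')^2/\varphi=\pi^2n/h^2$. It is even, and
\[
\frac{I(\delta)+I(-\delta)}2=\int\frac{u^2}{1-\delta^2u^2}\,dP\le1+2\eta^2.
\]
The denominator in~\eqref{vT} is thus at most $n(1+2\eta^2+\pi^2/h^2)$.

For the numerator, we use that $K$ is unbiased under every distribution:
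\[
v(P_\delta)=\E_P\Bigl(K\prod_{i=1}^N(1+\delta u(Z_i))\Bigr)=\sum_{j=0}^Nb_j\delta^j,\qquad b_j:=\E_P(K\xi_j),
\]
where $\xi_j$ is the $j$-th elementary symmetric polynomial in $u(Z_1),\dots,u(Z_N)$. We have $b_1=N\zeta=\sqrt n\,\tau_*$. Since $\E\xi_j^2=\binom Nj$, we also have $\abs{b_j}\le2\rho N^{j/2}/\sqrt{j!}$. By~\eqref{tstar}, $N\delta^2\le3\rho h^2\le\eta^2<1$. The terms with even $j$ drop out when the derivative is integrated against $\varphi$. Hence
\[
\abs{\int\frac d{d\delta}v(P_\delta)\,\varphi(\delta)\,d\delta-b_1}
\le2\rho\sqrt N\sum_{j\ge3}\frac j{\sqrt{j!}}(3\rho h^2)^{(j-1)/2}
\le C\sqrt n\,h^2\rho^{5/2}\le C\eta^2b_1,
\]
where the last step uses $\tau_*\le\sqrt{12}\rho^{3/2}$. So the right-hand side of~\eqref{vT} is at least
\[
\frac{\tau_*^2\max\{0,1-C\eta^2\}^2}{1+2\eta^2+\pi^2/h^2}\ge\tau_*^2\Bigl(1-\frac{\pi^2}{h^2}-C\eta^2\Bigr).
\]
As $\tau_*^2\eta^2=81h^2\rho^4$, inequality~\eqref{Local} follows from~\eqref{tstar}.

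For~\eqref{Global}, let $\bar\tau$ be the supremum of $\tau(P)$ over the finitely supported $P$. The number $\tau(P)^2$ is the integral of a fixed bounded function against $P^{\otimes2n}$. If $P_k$ is the empirical distribution of $k$ draws from an arbitrary $P$, it follows that $\E\tau(P_k)^2\to\tau(P)^2$ as $k\to\infty$. So $\bar\tau$ is also the supremum over $\mathcal P$, and over all distributions. Clearly $\mathcal R\le\bar\tau$, and we may assume $\bar\tau>0$. For finitely supported $P$ we have $\mathcal Q(P,h)\subset\mathcal P$. Taking $B=2$ and $h^2=\bar\tau/\rho^2$ in~\eqref{Local}, and letting $\tau(P)\to\bar\tau$, we get $\mathcal R\bar\tau\ge\mathcal R^2\ge\bar\tau^2-C\rho^2\bar\tau$.
\end{proof}

\begin{remark}
The local bound is matched by $\hv$ on the whole neighbourhood. For $n\ge9m$, apply Corollary~\ref{Small} to $K_{3m}$ in place of $\Phi_0$. It shows that $\tau(Q)^2$ is the expectation of a function of $9m$ observations which is bounded by $11\rho^3$. Pinsker's inequality then gives $\abs{\tau(Q)^2-\tau(P)^2}\le Ch\rho^{7/2}$ on $\mathcal Q(P,h)$. Suppose that $\tau(P)$ is of order $\rho^{3/2}$, $h\to\infty$ and $h^2\rho\to0$. Then the maximal risk of $\hv$ on $\mathcal Q(P,h)$ and the minimax risk on this set are both $(1+o(1))\tau(P)^2$.
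\end{remark}

\section{The calculations in an extremal example}\label{Example}
The following example is artificial, and serves only to show that the bounds are attained. Let the predictor be $x\in[0,1)$, with binary digits $x^{(1)},x^{(2)},\dots$, and use the misclassification loss. Given $g$ learning observations, $M$ predicts class $1$ if the $g$-th digit of the test predictor or of some learning predictor is $1$. Otherwise it predicts class $0$. The algorithm $M'$ always predicts $0$. Under $P$, let the response be $0$, and let the digits be independent with $\pr(X^{(g)}=1)=1/(4g+4)$.

\begin{proposition}
For these algorithms and this $P$, and for every non-decreasing sequence $(g_n)$ with $\rho_n\ell_n\to0$,
\[
\liminf_{n\to\infty}\frac{\tau_n}{\rho_n^{3/2}}\ge\frac17,\qquad
\limsup_{n\to\infty}\frac{\abs{\hv_n-v_n}}{\tau_n\sqrt{2\ell_n}}=1\quad\text{almost surely}.
\]
Moreover, there is an absolute constant $c_0>0$ such that $c_0\rho^{3/2}\le\mathcal R\le\sqrt8\,\rho^{3/2}$ for all $g$ and all $n\ge2g+2$.
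\end{proposition}

\begin{proof}
When the responses are $0$, we have $\Phi_0=\max_{i\le m}X_i^{(g)}$. If the $g$-th digit has success probability $p$, then $\kappa_c-\kappa_0=(1-p)^{2m-c}-(1-p)^{2m}$, and so $w=mp(1-p)^{2m-1}$. The kernel $\hw_{3m}$ depends on the $g$-th digits only. Hence $\psi_g(z)$ is a multiple of $x^{(g)}-p$, and differentiating $\E\hw_{3m}=w$ in $p$ shows that the factor is $dw/dp$:
\[
\psi_g(z)=m(1-2mp)(1-p)^{2m-2}(x^{(g)}-p).
\]
In particular, the variables $\psi_g(Z_1)$ are independent. For $p=1/(4m)$,
\[
\sigma^2=\frac m{16}\Bigl(1-\frac1{4m}\Bigr)^{4m-3}\ge\frac m{16e}\ge\frac m{49}.
\]
By~\eqref{tau} with $B=2$, we get $\tau\ge\rho^{3/2}/7-36\rho^2$ for $n\ge3m$. So Assumption~\ref{ND} holds with $\gamma=1/4$, and the third statement of Theorem~\ref{Main} applies.

The upper bound on $\mathcal R$ follows from~\eqref{Explicit}. The supremum in~\eqref{Global} equals the supremum over all distributions, so $\mathcal R\ge\rho^{3/2}/7-C\rho^2$. This is at least $\rho^{3/2}/14$ when $\rho$ is below an absolute constant $\rho_*>0$.

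For $\rho\ge\rho_*$, let the response be $0$, and let the predictor be $2^{-g}$ with probability $p$ and $0$ otherwise. For $p=0$ we have $v=0$. For $p=1/(2n)$, \eqref{F1} gives $v\ge\rho w\ge\rho^2/4$. The sample in which all predictors are $0$ has probability at least $1/2$ in both cases. Whatever value an estimator takes on this sample, it misses one of the two variances by at least $\rho^2/8$. Thus $\mathcal R^2\ge\rho^4/128\ge\rho_*\rho^3/128$.
\end{proof}

For $g_n=\lfloor n^\beta\rfloor$, the sequence $n^{d/2}(\hv_n-v_n)$ in this example is almost surely unbounded at $d=3(1-\beta)$. Moreover, the variance can be estimated consistently in mean square, uniformly over algorithms and distributions, if and only if $g/n\to0$.

\end{document}
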